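# Integrability and the Subgradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks whether the subgradient projection algorithm of Sreedharan [13] needs an objective function. The algorithm minimizes $f+v$ over a polytope in $\mathbb R^d$, where $f$ is smooth and strictly convex and $v$ is a maximum of affine functions. It never evaluates $f$: even its line search is phrased as an orthogonality condition. It can therefore be run unchanged with a monotone map $G$ in place of $\nabla f$. This is natural in the economic equilibrium models that motivated [13], since a demand system with asymmetric cross-price effects is not a gradient; see Ahn and Hogan [2].

We determine which maps are allowed. Convergence below means convergence from every starting point and with every initial tolerance.

* Let $d\ge2$ and let $G$ be continuous and strictly monotone. The algorithm converges for every polytope and every $v$ if and only if $G$ is a gradient (Theorem 6.3).
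* Let $d\ge3$ and let $G$ be $C^1$, Lipschitz and strongly monotone. With $v=0$, the algorithm converges for every polytope if and only if $G$ has a positive integrating factor away from its zero (Theorem 6.4). For affine $G$, this means that its matrix is symmetric.
* Without constraints, integrability is not needed. If $f$ is strongly convex with Lipschitz gradient, and $B$ is skew-symmetric with small Hilbert–Schmidt norm, the algorithm converges for $G=\nabla f+B$ and every $v$. The bound on $B$ is independent of $d$ and $v$ (Theorem 7.3). An operator norm of order $d^{-1/3}$ is not enough (Theorem 7.4).

When the condition in either of the first two results fails, an open set of starting points falls into a cycle, and this persists under small perturbations of $G$. Our polytopes are described by redundant inequalities of unequal scale. For $d\ge4$ and $d\ge5$, respectively, the two equivalences also hold for polytopes described by their unit facet normals (Corollary 6.6).

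The closest earlier work is that of Hammond and Magnanti [7]. They apply steepest descent, with the same line search, to an unconstrained equation $G(x)=0$. They prove convergence for affine $G$ with matrix $M$ when $M$ and $M^2$ are positive definite, and they give a local result for nonlinear maps. One might expect this tolerance of moderate asymmetry to survive when constraints are treated by gradient projection (Rosen [12]) with an anti-jamming device (Polak [11]). For the algorithm of [13] in dimension at least three, it survives for no nonsymmetric matrix. Methods designed for variational inequalities, such as those of Dafermos [4] and Fukushima [6], do not require symmetry. We know of no earlier theorem showing integrability to be necessary for the convergence of a feasible direction method.

The link between nonintegrability and closed paths of perpetual improvement is classical. It is due to Ville [14] and to Hurwicz and Richter [9]; for integrating factors in this setting see Debreu [5]. Our main task is to make the algorithm follow such a path. We do so by turning the anti-jamming device against it: each halving of the tolerance releases a group of constraints, and those that remain leave just one direction open.

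## 2. Problem

Let
$$X=\{x\in\mathbb R^d\mid a_i\cdot x\le b_i,\ 1\le i\le m\}$$
be nonempty and bounded, and let
$$v=\max_{1\le j\le r}v_j,\qquad v_j(x)=g_j\cdot x+c_j .$$
As in [13], the inequalities, which we call *rows*, and the pieces $v_j$ are part of the data. The *slack* of row $i$ at $x$ is $b_i-a_i\cdot x$.

A map $G:\mathbb R^d\to\mathbb R^d$ is *admissible* if it is continuous and $(G(x)-G(y))\cdot(x-y)>0$ for $x\ne y$. It is *strongly monotone* if this product is at least $\mu|x-y|^2$ for some $\mu>0$. The problem is to find $x^*\in X$ with
$$G(x^*)\cdot(x-x^*)+v(x)-v(x^*)\ge0\qquad\text{for all }x\in X.\tag{E}$$
For admissible $G$ the solution is unique. It exists by Brouwer's theorem, applied to the map sending $x$ to the minimizer over $y\in X$ of $G(x)\cdot y+v(y)+|y-x|^2$.

For $C^1$ maps we shall use the Frobenius condition
$$u\cdot DG(x)w=w\cdot DG(x)u\qquad\text{whenever }G(x)\ne0\text{ and }u,w\perp G(x).\tag{F}$$
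In terms of the form $\omega=G\cdot dx$, this says that $\omega\wedge d\omega=0$.

## 3. Notation

For $x\in X$ and $\varepsilon\ge0$, a row is *$\varepsilon$-active* if its slack is at most $\varepsilon$, and a piece is *$\varepsilon$-active* if $v_j(x)\ge v(x)-\varepsilon$. Let $C_\varepsilon(x)$ be the convex cone generated by the $\varepsilon$-active $a_i$. Let $K_\varepsilon(x)$ be the convex hull of the $\varepsilon$-active $g_j$.

Write $N[S]$ for the point of least norm in a closed convex set $S$, and put
$$y_\varepsilon(x)=N[G(x)+K_\varepsilon(x)+C_\varepsilon(x)].$$
The vector $y=y_\varepsilon(x)$ satisfies
$$a_i\cdot y\ge0,\qquad (G(x)+g_j)\cdot y\ge|y|^2\tag{3.1}$$
for all $\varepsilon$-active rows and pieces. Also $|y_\varepsilon(x)|\le|y_0(x)|$, and $y_0(x)=0$ exactly when $x=x^*$.

## 4. Algorithm

The following is the algorithm of [13] with $G$ in place of $\nabla f$.

**Step 0.** Choose $x_0\in X$ and $\bar\varepsilon>0$. Put $k=0$.

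**Step 1.** If $y_0(x_k)=0$, stop. Otherwise put $\varepsilon=\bar\varepsilon$.

**Step 2.** Find $y=y_\varepsilon(x_k)$.

**Step 3.** If $|y|^2>\varepsilon$, put $\varepsilon_k=\varepsilon$ and $s_k=y$, and go to Step 5.

**Step 4.** Halve $\varepsilon$ and return to Step 2.

**Step 5.** Let $\bar\alpha_k$ be the largest $\alpha$ with $x_k-\alpha s_k\in X$. Choose $\alpha_k\in[0,\bar\alpha_k]$ so that some $z\in(G+K_0)(x_k-\alpha_ks_k)$ is orthogonal to $s_k$. If this is impossible, take $\alpha_k=\bar\alpha_k$.

**Step 6.** Put $x_{k+1}=x_k-\alpha_ks_k$, increase $k$, and return to Step 1.

The inner loop is finite, because $y_\varepsilon(x_k)=y_0(x_k)$ for small $\varepsilon$. By (3.1), an $\varepsilon_k$-active row never limits the step. The products $z\cdot s_k$ in Step 5 are at least $|s_k|^2$ at $\alpha=0$, and by monotonicity they decrease strictly as $\alpha$ grows. Hence $\alpha_k$ is positive and uniquely determined.

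We say that the algorithm *converges* if it stops or if $x_k\to x^*$. It *cycles* if $(x_k)$ is eventually periodic with least period greater than one. It *cycles stably* on $X$ if there are a nonempty open set $U\subset X$ and $\rho>0$ such that it cycles for every $x_0\in U$ and every admissible $G'$ with $|G'-G|\le\rho$ on $X$.

## 5. Cycling of the Algorithm

We first describe the polygons that can be made into orbits. We then find such a polygon for each kind of nonintegrable map.

**5.1. Definition.** Let $p_0,\dots,p_n$, with $n\ge d$, be distinct points at each of which exactly one piece of $v$ is active. Put
$$p_{n+1}=p_0,\qquad e_k=p_{k+1}-p_k,\qquad z_k=G(p_k)+\nabla v(p_k).$$
A vector $a$ *peaks* at $p_k$ if $a\cdot p_k=\max_i a\cdot p_i$. In that case $a\cdot e_k\le0$. The points form a *track* for $(G,v)$ if the following hold.

(a) They are the vertices of a polytope $P$ of some dimension $q\ge2$, and the last $q$ of them are the vertices of a facet of $P$.

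(b) $z_{k+1}\cdot e_k<0$ for $0\le k\le n$.

(c) There are vectors $\nu_0,\dots,\nu_n$, possibly zero and parallel to the affine hull of $P$, such that:

* $\nu_j$ peaks at both $p_j$ and $p_{j+1}$;
* $\nu_j\cdot e_k>0$ whenever $k<j<n$;
* $z_n+\nu_n$ is a negative multiple of $e_n$.

**5.2. Lemma.** *Let $G$ be admissible and suppose that $(G,v)$ has a track. Then for every $\bar\varepsilon>0$ there is a polytope on which the algorithm cycles stably.*

*Proof.* We may assume $q=d$. Indeed, if $q<d$, move $p_{n-q}$ slightly in a direction orthogonal to the affine hull of $P$. Since $0<n-q<n$, the points $p_0$ and $p_n$ are unchanged. So are all the products $\nu_j\cdot p_i$, and (c) persists. Condition (b) and the uniqueness of the active piece persist by continuity. The new hull is a pyramid with the moved point as apex, so (a) holds with $q+1$. Repeat until $q=d$.

*The polytope.* We use four kinds of rows. The prescribed slacks are obtained by scaling each normal by a positive factor and choosing the right-hand side.

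1. *Stops.* For $k\le n-d$, choose $\omega_k$ peaking only at $p_k$. For $k>n-d$, choose $\omega_k$ peaking exactly at $p_k,\dots,p_n$. This is possible because the facet in (a) is a simplex. The row with normal $\omega_k$ has slack $0$ where $\omega_k$ peaks, and slack greater than $1$ at the other vertices.

2. *Markers.* For each nonzero $\nu_j$, the row with normal $\nu_j$ has slack $2^{-n-1}$ where $\nu_j$ peaks, and slack greater than $1$ at the other vertices.

3. *Guides.* For $j<n$, take finitely many vectors $b$ that generate the half-space $H_j=\{b\mid b\cdot e_j\le0\}$ as a cone. The guides of index $j$ have normals $\tau b-\nu_j$, and their slacks lie in $(2^{-j-1},2^{-j})$ throughout $P$. By (c) we can fix $\tau>0$ so small that
$$(\tau b-\nu_j)\cdot e_k\le0\qquad(k\le j).\tag{5.2.1}$$

4. *Box rows.* Their normals are the coordinate vectors and their negatives. Their slacks lie in $(1,2)$ throughout $P$.

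These rows define a polytope $X\supset P$. Finally, multiply every row by $\lambda=2^{-K}\bar\varepsilon$, where $K$ is a large integer.

*The directions.* Let $x\in X$ be near $p_k$. For $K$ large and $\varepsilon\le\lambda$, only one piece of $v$ is $\varepsilon$-active at $x$. Put $z=G'(x)+\nabla v(x)$, which is near $z_k$ when $G'$ is near $G$.

For $\varepsilon\ge2\lambda$ the box rows are $\varepsilon$-active, so $y_\varepsilon(x)=0$. For $\varepsilon=2^{-l}\lambda$ with $0\le l\le n$, the $\varepsilon$-active rows are the stops and markers that peak at $p_k$, together with the guides of index at least $l$. There are three cases to consider.

Suppose $l<k$. The cone $C_\varepsilon(x)$ contains $\nu_{k-1}$ and the guides of index $k-1$, hence all of $H_{k-1}$. It also contains $\omega_k$, and $\omega_k\cdot e_{k-1}>0$. So the cone is $\mathbb R^d$, and $y_\varepsilon(x)=0$.

Suppose $l=k<n$. In the same way, the cone contains $H_k$. By (5.2.1) and the definition of peaking, all its generators lie in $H_k$. So it equals $H_k$. Condition (b) and monotonicity give $z_k\cdot e_k<0$, and therefore
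$$y_\varepsilon(x)=\frac{z\cdot e_k}{|e_k|^2}\,e_k$$
is a negative multiple of $e_k$.

Suppose $l=k=n$. Every generator of the cone peaks at $p_n$, so it has nonnegative product with $z_n+\nu_n$. Moreover $\nu_n$ lies in the cone and is orthogonal to $z_n+\nu_n$. Thus $N[z_n+C_\varepsilon(x)]=z_n+\nu_n$, and $y_\varepsilon(x)$ is within $|z-z_n|$ of this vector.

At $x=p_k$ and $G'=G$, the nonzero vectors just found do not depend on $\lambda$. Take $\lambda$ smaller than all their squared lengths. Then for $x$ near $p_k$ and $G'$ near $G$, the algorithm does not stop, and Step 3 accepts $\varepsilon=2^{-k}\lambda$. The direction of motion is exactly that of $e_k$ if $k<n$, and is close to that of $e_n$ if $k=n$.

*The step lengths.* Among the rows that are not $\varepsilon$-active, only the stop $\omega_{k+1}$ has zero slack anywhere on $[p_k,p_{k+1}]$; here $\omega_{n+1}=\omega_0$. The segment meets its hyperplane transversally at $p_{k+1}$. Hence the ray of search leaves $X$ through this hyperplane, at a point near $p_{k+1}$. By (b) and monotonicity, the product in Step 5 is positive all the way to that point. So that point is the next iterate.

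*The return.* By continuity there are a neighborhood $V$ of $p_0$ and $\rho>0$ such that the preceding description applies to $x_0,\dots,x_n$ whenever $x_0\in V\cap X$ and $|G'-G|\le\rho$ on $X$.

For $k>n-d$, the iterate $x_k$ lies on the hyperplane of $\omega_k$, and $e_k,\dots,e_{n-1}$ are parallel to that hyperplane. Thus $x_n$ lies on all $d$ of these hyperplanes. Their normals are independent, since the matrix $(\omega_k\cdot e_{j-1})_{n-d<j,k\le n}$ is triangular with positive diagonal. Consequently $x_n=p_n$ exactly.

Decrease $\rho$ so that the step from $p_n$ ends in $V$. The sequence then returns to $p_n$ every $n+1$ steps. Since $X$ is $d$-dimensional, $V\cap X$ has interior points. ∎

The next proof builds a convex function from finitely many prescribed supporting functions, in the manner of Afriat [1].

**5.3. Lemma.** *If an admissible map $G$ is not a gradient, then $(G,v)$ has a track for some $v$.*

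*Proof.* The circulation of $G$ around some rectangle is nonzero. Choose Cartesian coordinates in its plane, with axes parallel to its sides, so that the counterclockwise circulation is $-c<0$.

Cut the rectangle into $M$ equal vertical strips. One strip has circulation at most $-c/M$. Replace $G$ along the base of this strip by its value at the right endpoint. By uniform continuity this changes the circulation by $o(1/M)$. Fix $M$ so that the modified circulation is negative, and write the strip as $[-b,b]\times[0,h]$.

As $t\to\infty$, the graphs of $h(1-|\xi/b|^t)$ have bounded length and converge uniformly, as suitably parametrized curves, to the other three sides. The integrals of $G$ along them therefore converge as well. Fix a large $t$ and inscribe a fine polygon $p_0,\dots,p_n$ in the graph, from $p_0=(b,0)$ to $p_n=(-b,0)$, with $n\ge d$. Then
$$\sum_{k=0}^nG(p_{k+1})\cdot e_k<0,\tag{5.3.1}$$
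and (a) holds with $q=2$.

Read indices modulo $n+1$. By (5.3.1) there are $\gamma>0$ and numbers $h_k$ such that
$$h_{k-1}-h_k=G(p_k)\cdot e_{k-1}+2\gamma\qquad\text{for all }k.$$
Let $u_k$ be the outer unit normal, within the plane, to the edge $[p_k,p_{k+1}]$. For large $\beta$ define
$$z_k=\beta u_{k-1}-\gamma\frac{e_{k-1}}{|e_{k-1}|^2},\qquad v_k(x)=h_k+(z_k-G(p_k))\cdot(x-p_k).$$
Then $v_k(p_k)=h_k$ and $v_k(p_{k-1})=h_{k-1}-\gamma$. For every other $i$ we have $u_{k-1}\cdot(p_i-p_k)<0$, so $v_k(p_i)<h_i$ once $\beta$ is large. Hence $v_k$ is the only piece of $v=\max v_k$ active at $p_k$, and $z_k$ has the meaning given in 5.1. Condition (b) holds because $z_{k+1}\cdot e_k=-\gamma$.

For $j<n$ take $\nu_j=u_j$. The edges $e_0,\dots,e_{n-1}$ turn left through a total angle less than $\pi$, so $\nu_j\cdot e_k>0$ for $k<j<n$. Finally, $u_{n-1}$ points up and to the left. For large $\beta$ we therefore have $z_n=(-\xi,\zeta)$ with $\xi,\zeta>0$. The choice $\nu_n=(0,-\zeta)$ completes (c). ∎

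**5.4. Lemma.** *If $G$ is $C^1$ and strongly monotone and does not satisfy* (F)*, then $(G,0)$ has a track.*

*Proof.* Let (F) fail at $\bar x$, and put $M=DG(\bar x)$. There is a plane orthogonal to $G(\bar x)\ne0$ on which the bilinear form of $M$ is not symmetric. Its symmetric part is positive definite. So the plane has a basis $u_1,u_2$ with
$$u_1\cdot Mu_1=u_2\cdot Mu_2=1,\qquad u_1\cdot Mu_2=-u_2\cdot Mu_1=\eta>0.$$
On the ellipse $\gamma(\theta)=\bar x+\rho(u_1\cos\theta+u_2\sin\theta)$ we have, uniformly in $\theta$,
$$G(\gamma)\cdot\gamma'=-\eta\rho^2+o(\rho^2).$$
Fix $\rho$ so small that this is negative and that $G$ is transversal to the plane along the ellipse. The ellipse is then a cycle in the sense of Ville.

Inscribe a polygon $q_0,\dots,q_n=q_0$, with $n>d$, so fine that $G(q_{k+1})\cdot(q_{k+1}-q_k)<0$ for all $k<n$. Let $g=G(q_0)$. For small $\delta>0$ put
$$p_k=q_k-t_kg,\qquad t_k=\delta^{k+1}\quad(k<n),\qquad t_n=0.$$
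Then $z_n=g$ and $e_n=-\delta g$. Condition (b) follows by continuity.

Write the points of the affine hull as $q-tg$, with $q$ in the plane of the ellipse. Each $p_k$ is a vertex of $P$: it projects to a vertex of the polygon, and only $p_0$ and $p_n$ have the same projection. Let $l$ be the affine function on the plane with $l(q_k)=t_k$ for $k=n-2,n-1,n$. It is $O(t_{n-2})$ on the polygon. So for small $\delta$, the function $l(q)-t$ vanishes at the last three vertices and is negative at the others. This proves (a), with dimension three.

For (c), take $\nu_0=\nu_n=0$. For $0<j<n$, choose an affine function $l_j$ on the plane such that
$$l_j(q_j)=t_j,\qquad l_j(q_{j+1})=t_{j+1},\qquad l_j\le0\text{ at the other vertices},$$
and $l_j=O(t_j)$ on the polygon. To obtain it, interpolate along the edge and subtract a large fixed multiple of $t_j$ times the signed distance from the line of that edge.

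The function $l_j(q)-t$ vanishes at $p_j$ and $p_{j+1}$ and is nonpositive at every $p_i$. Let $\nu_j$ be its gradient within the affine hull. For $k<j$,
$$\nu_j\cdot e_k=t_k-t_{k+1}+O(t_j)=t_k(1+O(\delta))>0 .$$
This proves (c). ∎

## 6. Convergence of the Algorithm

Two lemmas supply the positive half of the case $v=0$.

**6.1. Lemma.** *Let $d\ge3$, and let $G$ be $C^1$, Lipschitz and strongly monotone and satisfy* (F)*. Then there is a continuous function $u$ on $\mathbb R^d$ that is $C^1$ on $\{G\ne0\}$ and satisfies $\nabla u=\phi G$ there, with $\phi$ continuous and positive.*

*Proof.* Translate the unique zero of $G$ to the origin, so that $G(x)\cdot x\ge\mu|x|^2$ and $|G(x)|\le L|x|$. Write $x=e^\tau\theta$ with $\theta\in S^{d-1}$. The equation $G\cdot dx=0$ becomes
$$d\tau=-\frac{e^\tau\,G(x)\cdot d\theta}{G(x)\cdot x}.\tag{6.1.1}$$
By Frobenius' theorem [8, Chap. VI], condition (F) gives a unique local solution through each point, with $C^1$ dependence on the initial value.

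The right side of (6.1.1) has norm at most $L/\mu$, so solutions continue along every smooth path in the sphere. The sphere is simply connected. Hence, fixing $\theta_0$, we obtain for each $c\in\mathbb R$ a global solution $\tau(\theta,c)$ with $\tau(\theta_0,c)=c$.

The variational equation gives $\partial\tau/\partial c>0$, and we have $|\tau-c|\le\pi L/\mu$. Thus $c$ is a $C^1$ function of $x\ne0$. Put $u=e^c$ and $u(0)=0$. This function is continuous, being comparable with $|x|$. The vectors $\nabla u$ and $G$ are both normal to its level surfaces, and both have positive radial component. ∎

**6.2. Lemma.** *Let $G$ be admissible and $L$-Lipschitz, and suppose that a function $u$ as in Lemma 6.1 exists. Then the algorithm with $v=0$ converges for all $X$, $x_0$ and $\bar\varepsilon$.*

*Proof.* Suppose that the algorithm does not stop. We have $G\cdot s_k\ge0$ along the $k$th step, so $u$ never increases.

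Fix $\epsilon>0$, and choose $h>0$ with $h\max_i|a_i|\le\epsilon$ and $Lh\le\sqrt\epsilon/2$. Suppose $\varepsilon_k\ge\epsilon$. By (3.1), the initial segment of length $h$ of the ray of search is feasible, and $G\cdot s_k/|s_k|\ge\sqrt\epsilon/2$ on it. The step therefore includes this segment. The segment lies in the compact set $\{x\in X\mid |G(x)|\ge\sqrt\epsilon/2\}$, on which $\phi$ has a positive lower bound. So $u$ falls by at least a fixed amount. This can happen only finitely often, and hence $\varepsilon_k\to0$.

For large $k$ the value $2\varepsilon_k$ was rejected in Step 3, so $y_{2\varepsilon_k}(x_k)\to0$. If a subsequence of $(x_k)$ tends to $\hat x$, then eventually $C_{2\varepsilon_k}(x_k)\subset C_0(\hat x)$ along it. It follows that $0\in G(\hat x)+C_0(\hat x)$, that is, $\hat x=x^*$. By compactness, $x_k\to x^*$. ∎

We can now state the two characterizations.

**6.3. Theorem.** *Let $d\ge2$ and let $G:\mathbb R^d\to\mathbb R^d$ be continuous and strictly monotone. The algorithm converges for all $X$, $v$, $x_0$ and $\bar\varepsilon$ if and only if $G$ is a gradient. If $G$ is not a gradient, then for every $\bar\varepsilon>0$ there are $X$ and $v$ for which the algorithm cycles stably.*

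*Proof.* If $G=\nabla f$, then $f$ is $C^1$ and strictly convex. For such $f$, Theorem 5.23 of [13] states that the algorithm stops at, or converges to, the minimizer of $f+v$ on $X$. This minimizer is $x^*$. The remaining assertions follow from Lemmas 5.3 and 5.2. ∎

**6.4. Theorem.** *Let $d\ge3$, let $G:\mathbb R^d\to\mathbb R^d$ be $C^1$, Lipschitz and strongly monotone, and let $v=0$. The following are equivalent.*

(i) *The algorithm converges for all $X$, $x_0$ and $\bar\varepsilon$.*

(ii) *$G$ satisfies* (F).

(iii) *$G$ has a positive integrating factor in the sense of Lemma 6.1.*

*If these conditions fail, then for every $\bar\varepsilon>0$ there is a polytope on which the algorithm cycles stably.*

*Proof.* Lemmas 6.1 and 6.2 give (ii) ⇒ (iii) ⇒ (i). If (ii) fails, Lemmas 5.4 and 5.2 give stable cycling, so (i) fails. ∎

The two theorems describe different classes. If $\psi$ is smooth, compactly supported and not radial, then for small $t\ne0$ the map $(1+t\psi(x))x$ satisfies the hypotheses and conditions of Theorem 6.4 but is not a gradient.

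The restriction $d\ge3$ is needed. In the plane (F) is automatic. Yet for $G(x)=x+Jx$, with $J$ a quarter turn, an unobstructed step sends $x$ to $-Jx$. We do not characterize the planar maps that are allowed when $v=0$.

**6.5. Corollary.** *Let $d\ge3$, $v=0$ and $G(x)=Mx+b$, where $x\cdot Mx>0$ for $x\ne0$. The algorithm converges for all $X$, $x_0$ and $\bar\varepsilon$ if and only if $M$ is symmetric.*

*Proof.* The map $G$ is onto, so any two vectors are orthogonal to some nonzero value of $G$. Thus (F) is equivalent to symmetry. ∎

**6.6. Corollary.** *The equivalences in Theorem 6.3 for $d\ge4$, and in Theorem 6.4 for $d\ge5$, remain true if $X$ is required to have interior points and to be described by one row per facet, with $|a_i|=1$.*

*Proof.* Suppose that $G$ fails the relevant integrability condition. Choose an affine subspace $V$ of codimension two that contains the rectangle of Lemma 5.3, or that passes through $\bar x$ and contains the directions $u_1,u_2,G(\bar x)$ of Lemma 5.4. Take the origin in $V$. The component of $G|_V$ along $V$ fails the same condition.

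Lemma 5.2 gives a cycle $p_0,\dots,p_n$ in $V$, with rows $\lambda a_i\cdot x\le\lambda b_i$ and $\lambda$ as small as we please. Extend $v$ to be constant along $V^\perp$. Choose orthonormal coordinates $y\in\mathbb R^2$ on $V^\perp$ in which $G(p_n)$ has nonnegative components.

Discard repeated rows, and pick an interior point $\hat x$ of the polytope in $V$ at which the numbers $\sigma_i=b_i-a_i\cdot\hat x$ are distinct. Take an ellipse $E\subset\mathbb R^2$, centered at zero and aligned with the axes, with one semiaxis less than every $\sigma_i$ and the other greater. For each $i$ there is a unit vector $n_i$ with positive components such that the line $n_i\cdot y=\sigma_i$ is tangent to $E$. Define a polytope in $\mathbb R^d$ by
$$y\ge0,\qquad \lambda a_i\cdot x+n_i\cdot y\le\lambda b_i .$$
Every row defines a facet. Indeed, in the section $x=\hat x$, row $i$ alone is tight at its point of tangency with $\lambda E$. Each row of $y\ge0$ alone is tight at suitable points near $y=0$.

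The lengths of the normals tend to $1$ as $\lambda\to0$. Normalizing them therefore preserves the strict bounds on slacks in Lemma 5.2.

Let $C$ be one of the cones in the proof of that lemma, and let $C'$ be its new counterpart. The rows $y\ge0$ are active along the cycle, so
$$C\subset C'\subset C+V^\perp .$$
If $C$ contains a line, some nontrivial nonnegative combination of its generators vanishes. Then $C'$ contains a vector of $V^\perp$ with positive components, and so $C'=C+V^\perp$. This covers every cone except the one accepted at $p_n$. There the rows $y\ge0$ cancel the component of $G(p_n)$ in $V^\perp$.

In all cases $y_\varepsilon(p_k)$ is unchanged. So are the line searches, and the cycle remains an orbit. ∎

## 7. The Unconstrained Case

We now show that constraints are essential to Theorem 6.3. In this section $X=\mathbb R^d$, $C_\varepsilon=\{0\}$ and $\bar\alpha_k=\infty$. We take
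$$G(x)=\nabla f(x)+Bx,\qquad B^T=-B,$$
where $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $L\ge1$. Write $\|B\|_{HS}^2=\sum_{i,j} B_{ij}^2$.

Strong monotonicity gives a unique solution of (E). Translate it to the origin and absorb the resulting constant vector into $\nabla f$. After adding a constant to $f$, the function $F=f+v$ satisfies $F(0)=0$ and $F(x)\ge\mu|x|^2/2$.

By [13, Lemma 5.1], the members of $K_\varepsilon(x)$ are $\varepsilon$-subgradients of $v$ at $x$. Hence
$$F(y)\ge F(x)+(y_\varepsilon(x)-Bx)\cdot(y-x)+\tfrac\mu2|y-x|^2-\varepsilon.\tag{7.0.1}$$
Put $e_k=x_{k+1}-x_k$. Since $B$ is skew, Step 5 minimizes $F(x)+Bx_k\cdot x$ along the ray of search. If $\ell_k$ denotes the decrease in this function, then
$$F(x_{k+1})=F(x_k)-\ell_k-Bx_k\cdot e_k.\tag{7.0.2}$$

The first lemma controls sums of the last term. It rests on the fact that the square of an entrywise nonnegative matrix has nonnegative trace, which is familiar from the inverse eigenvalue problem [10].

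**7.1. Lemma.** *Let $x_0,\dots,x_n$ be any points, with $e_k=x_{k+1}-x_k$. Suppose that numbers $t_k\ge0$ satisfy $t_k+e_k\cdot x_l\ge0$ for $0\le k,l<n$. If $\sum t_k$, $\sum|e_k|^2$ and all the $|x_k|^2$ are at most $T$, then*
$$\Big|\sum_{k<n}Bx_k\cdot e_k\Big|\le3T\|B\|_{HS}.$$

*Proof.* Let $A=\sum e_kx_k^T$, with symmetric part $S$ and skew part $\Omega$. Then
$$0\le\sum_{k,l}(t_k+e_k\cdot x_l)(t_l+e_l\cdot x_k)=\Big(\sum t_k\Big)^2+2\sum t_k\,x_k\cdot(x_n-x_0)+\operatorname{tr}A^2 .$$
Hence $\operatorname{tr}A^2\ge-5T^2$. Also $2S=x_nx_n^T-x_0x_0^T-\sum e_ke_k^T$, so $\|S\|_{HS}\le3T/2$. It follows that
$$\|\Omega\|_{HS}^2=\|S\|_{HS}^2-\operatorname{tr}A^2\le9T^2 .$$
The sum to be estimated is the Hilbert–Schmidt inner product of $B$ and $\Omega$. ∎

**7.2. Lemma.** *Every step satisfies*
$$\ell_k\ge\tfrac\mu2|e_k|^2,\qquad \ell_k\ge\tfrac12\sqrt{\mu\varepsilon_k/L}\,|e_k|.$$
*For each $\Phi>0$, the $\ell_k$ with $\Phi\le F(x_k)\le4\Phi$ are bounded away from zero.*

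*Proof.* The first inequality follows from strong convexity. For the second, write $\varepsilon=\varepsilon_k$, $h=|e_k|$ and $e=e_k/h$, and set
$$\psi_j(t)=(f+v_j)(x_k+te)+t\,Bx_k\cdot e-F(x_k).$$
If $v_j$ is $\varepsilon$-active, then (3.1) and Step 3 give $\psi_j(t)\le-\sqrt\varepsilon\,t+Lt^2/2$ for $t\ge0$. Otherwise $\psi_j(0)<-\varepsilon$.

Since $h>0$ minimizes $\max_j\psi_j$, some $j$ has $\psi_j(h)=-\ell_k$ and $\psi_j'(h)\le0$. By convexity, $\ell_k\ge-\psi_j(t)$ for $0\le t\le h$. Take $t=\min(h,\sqrt\varepsilon/L)$ if $v_j$ is $\varepsilon$-active, and $t=0$ otherwise. This gives
$$\ell_k\ge\min\{h\sqrt\varepsilon/2,\ \varepsilon/(2L)\}.$$
If the first term is the smaller, the claim follows from $\mu\le L$. Otherwise multiply by $\ell_k\ge\mu h^2/2$ and take square roots.

If $\varepsilon_k<\bar\varepsilon$, then $|y_{2\varepsilon_k}(x_k)|^2\le2\varepsilon_k$, and (7.0.1) with $y=0$ gives $F(x_k)\le(2+1/\mu)\varepsilon_k$. So in the stated range $\varepsilon_k$ is bounded away from zero. In that range $x_k$ is bounded, and hence so are the derivatives $\psi_j'(0)$. At a fixed small $t>0$, all the $\psi_j(t)$ are therefore below a fixed negative number. ∎

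**7.3. Theorem.** *Under the assumptions of this section, suppose that*
$$\|B\|_{HS}\le\frac{\mu}{1400\sqrt L}.$$
*Then the unconstrained algorithm converges for all $v$, $x_0$ and $\bar\varepsilon$, in every dimension.*

*Proof.* Suppose that the algorithm does not stop. Fix $i$ and write $F(x_i)=2\Phi$. Consider any $j>i$ such that $\Phi\le F(x_k)\le4\Phi$ for $i\le k<j$. Below, $k$ and $l$ range over these indices. Put $\Lambda=\sum\ell_k$ and $R=\sqrt{8\Phi/\mu}$. Then $|x_k|\le R$ and $|Bx_k\cdot x_l|\le8\Phi$.

If $\varepsilon_k>\Phi/2$, put $t_k=R|e_k|$. By Lemma 7.2, $t_k\le8\sqrt L\,\ell_k/\mu$.

If $\varepsilon_k\le\Phi/2$, apply (7.0.1) with $y=0$ and with $y=x_l$. We obtain
$$s_k\cdot x_k\ge\Phi/2,\qquad s_k\cdot x_l\le s_k\cdot x_k+12\Phi\le25\,s_k\cdot x_k .$$
In this case put $t_k=-25\,e_k\cdot x_k$.

In both cases $t_k\ge0$ and $t_k+e_k\cdot x_l\ge0$. Next,
$$-\sum e_k\cdot x_k=\tfrac12\Big(|x_i|^2-|x_j|^2+\sum|e_k|^2\Big)\le(4\Phi+\Lambda)/\mu .$$
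The terms with $\varepsilon_k>\Phi/2$ contribute at most $8\sqrt L\,\Lambda/\mu$ in absolute value. Hence
$$\sum t_k\le T:=(100\Phi+233\sqrt L\,\Lambda)/\mu .$$
The same $T$ bounds $R^2$, $\sum|e_k|^2$ and $|x_j|^2\le2R^2+2|e_{j-1}|^2$. Lemma 7.1 and (7.0.2) now yield
$$0\le F(x_j)\le2\Phi-\Lambda+3T\|B\|_{HS}\le3\Phi-\Lambda/2 .$$

So $F(x_k)$ cannot leave $[\Phi,4\Phi]$ upward. Nor can it stay there forever, since $\Lambda$ would then be unbounded by Lemma 7.2. It therefore falls below $F(x_i)/2$ without first exceeding $3F(x_i)/2$. Repeating the argument gives $F(x_k)\to0$, and hence $x_k\to0$. ∎

Our last result shows that the operator norm would not serve in Theorem 7.3. Its proof borrows Bourgain's idea [3] of producing small sine sums by sampling frequencies from $\sum l^{-1}\sin lt$.

**7.4. Theorem.** *There is a constant $C$ with the following property. For every sufficiently large $d$ there are a skew matrix $B$ of operator norm at most $Cd^{-1/3}$, a function $v$ and a point $x_0$, such that the unconstrained algorithm with $G(x)=x+Bx$ cycles for all sufficiently small $\bar\varepsilon$.*

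*Proof.* Put $D=\lfloor d/2\rfloor$, $q=\lfloor\exp(d^{1/3}/2)\rfloor$ and $n=2q+1$. For $1\le l\le q$ let
$$\theta_l=\frac{2\pi l}n,\qquad w_l=\frac1l+\frac{120}n\sin\frac{\theta_l}2 .$$
Then $W=\sum w_l\le\log q+61$.

We use the classical bound $|\sum_{l\le q}l^{-1}\sin lt|\le2$, and the fact that $\sum_{l\le q}\cos j\theta_l$ equals $q$ if $n$ divides $j$ and $-1/2$ otherwise. They show that $\sum w_l\sin((j-\frac12)\theta_l)$ is within $2$ of $30$ for $j\equiv1$, of $-30$ for $j\equiv0$, and of $0$ for all other $j$ modulo $n$. Also
$$\sum w_l\cos(\theta_l/2)\ge\sum l^{-1}(1-2l/n)\ge\log q-1 .$$

Choose $\varphi_1,\dots,\varphi_D$ independently, each equal to $\theta_l$ with probability $w_l/W$. Set
$$S_j=\frac WD\sum_{h=1}^D\sin\big((j-\tfrac12)\varphi_h\big),\qquad \Gamma=\frac WD\sum_{h=1}^D\cos\frac{\varphi_h}2 .$$
By Hoeffding's inequality, each of these $n+1$ quantities differs from its mean by more than $1$ with probability at most $2e^{-D/(2W^2)}$. For large $d$ this is less than $1/(n+1)$. We may therefore fix a sample with
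$$27\le S_1=-S_0\le33,\qquad |S_j|\le3\quad(j\not\equiv0,1),\qquad\Gamma\ge\log q-2 .$$

Identify $\mathbb R^{2D}$ with $\mathbb C^D$. Define $\rho_h>0$ by $2\rho_h^2\sin(\varphi_h/2)=W/D$, and put
$$p_k=(\rho_he^{\mathrm ik\varphi_h})_{h=1}^D,\qquad Bx=-\mathrm i\,(34/\Gamma)\,x .$$
If $d$ is odd, let $B$ vanish on the last coordinate. The operator norm of $B$ is $O(d^{-1/3})$. With $e_k=p_{k+1}-p_k$ and indices modulo $n$, direct calculation gives
$$e_k\cdot p_{k+j}=S_j,\qquad G(p_k)\cdot e_{k-1}=S_1-34<0.\tag{7.4.1}$$
In particular, $-e_k$ peaks only at $p_k$.

Let $a=(S_1-S_2)/(2S_1)\in[\frac49,\frac59]$ and $u_k=e_k+ae_{k-1}$. Then $u_k\perp e_{k-1}$. The product $u_k\cdot p_{k+j}=S_j+aS_{j+1}$ takes the same value, at most $-12$, for $j\equiv0$ and $j\equiv-1$. It is at least $-6$ for all other $j$. So $-u_k$ peaks exactly at $p_{k-1}$ and $p_k$.

Put $s_k=-\beta e_k$ and $z_k=-\beta'u_k$. Let $v$ be the maximum of the $2n$ functions
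$$(s_k-G(p_k))\cdot(x-p_k),\qquad (z_k-G(p_k))\cdot(x-p_k).$$
For large $\beta$ and $\beta'$, both functions of index $k$ are negative at every $p_i\ne p_k$. For the second function at $p_{k-1}$ this is (7.4.1), and in all other cases it follows from the peaking properties.

Since $z_k\cdot s_k=\beta\beta'|u_k|^2$, we may increase $\beta'$ until $z_k\cdot s_k\ge|s_k|^2$. For all small $\bar\varepsilon$, Step 3 at $p_k$ then accepts $N[\operatorname{conv}\{s_k,z_k\}]=s_k$. Step 5 ends at $p_{k+1}$, because $z_{k+1}\perp s_k$. Thus the orbit of $x_0=p_0$ is a cycle. ∎

For $G=I+B$ without constraints, the largest operator norm that guarantees convergence therefore lies between constant multiples of $d^{-1/2}$ and $d^{-1/3}$. In particular, Theorem 7.3 has no dimension-free analogue for the Schatten $p$-norm when $p>3$. We have not settled the range $2<p\le3$.

## References

1. S. N. Afriat, The construction of utility functions from expenditure data, *Internat. Econom. Rev.* **8** (1967), 67–77.
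2. B.-H. Ahn and W. W. Hogan, On convergence of the PIES algorithm for computing equilibria, *Oper. Res.* **30** (1982), 281–300.
3. J. Bourgain, Sur les sommes de sinus, *Publ. Math. Orsay* **84-01** (1984), Exp. 3.
4. S. Dafermos, An iterative scheme for variational inequalities, *Math. Programming* **26** (1983), 40–47.
5. G. Debreu, Smooth preferences, *Econometrica* **40** (1972), 603–615.
6. M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming* **53** (1992), 99–110.
7. J. H. Hammond and T. L. Magnanti, Generalized descent methods for asymmetric systems of equations, *Math. Oper. Res.* **12** (1987), 678–699; see also MIT Working Paper OR 137-85.
8. P. Hartman, "Ordinary Differential Equations," Wiley, New York, 1964.
9. L. Hurwicz and M. K. Richter, Ville axioms and consumer theory, *Econometrica* **47** (1979), 603–619.
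10. R. Loewy and D. London, A note on an inverse problem for nonnegative matrices, *Linear and Multilinear Algebra* **6** (1978), 83–90.
11. E. Polak, "Computational Methods in Optimization," Academic Press, New York, 1971.
12. J. B. Rosen, The gradient projection method for nonlinear programming, Part I: Linear constraints, *J. SIAM* **8** (1960), 181–217.
13. V. P. Sreedharan, A subgradient projection algorithm, *J. Approx. Theory* **35** (1982), 111–126.
14. J. Ville, The existence-conditions of a total utility function (P. K. Newman, Transl.), *Rev. Econom. Stud.* **19** (1951–52), 123–128.
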